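# Pairing of Users in a Tandem of Processor Sharing Stations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite number of users with identical deterministic demands pass through a long line of identical stations. At each station the users present are served at a common rate, which decreases with their number. Ravner and Nazarathy showed that, under linear slowdown, one station maps arrival times to departure times in an invertible and piecewise affine way. We ask what becomes of a schedule when this map is iterated.

We prove that under linear slowdown, and also under classical processor sharing, every schedule with distinct arrival times breaks up after finitely many stations. What is left is a set of users who travel alone, followed by pairs who stay together forever. There is at least one pair, unless no two users met at the first station. For general rate functions the same pattern always appears in the limit. Almost every schedule reaches it after finitely many stations, but exceptions can occur. We also measure the congestion that survives. Under linear slowdown, light congestion among $N$ users is conserved up to a factor $1+O(1/N)$, however long the line is. As a consequence, the optimal schedule for a sufficiently long line has no overlaps.

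## 1 Introduction

A rush hour is seldom confined to one facility. Vehicles that enter a corridor together meet again on every road segment, and messages that share one link usually share the next. The output of one congested resource is then the arrival schedule of another. A planner who lets two users overlap should know whether the resulting delay is paid once or is carried along the whole route.

For dedicated servers this is well understood. In a line of identical first-come first-served stations with constant service times, all waiting takes place at the first station [1, 5]. Long lines with random service times are studied in [6], and in [2] jobs are shown to separate into clusters determined by their mean service times. For processor sharing the classical results are distributional: in equilibrium a Poisson input gives a Poisson output [8]. They do not describe the fate of a given schedule.

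We take up this question in the model of Ravner and Nazarathy [14], whose strategic version is analysed in [13]. There are $N$ users with unit demand, and when $q$ of them are present each is served at rate $v(q)$. With the free flow sojourn time as the unit of time, the two rates discussed in [14] are *linear slowdown*,

$$
v(q)=1-\alpha(q-1),\qquad 0<\alpha<\frac1{N-1}, \tag{1.1}
$$

and *classical processor sharing*,

$$
v(q)=1/q. \tag{1.2}
$$

For (1.1), the map $\Phi$ from arrival times to departure times is shown in [14] to be piecewise affine, with pieces counted by a Catalan number. Unlike its first-come first-served counterpart, it is invertible. That paper optimises over one application of $\Phi$. Here we study its iterates.

One might expect a crowd to spread out until everybody travels freely. Invertibility prevents this from being completed at any finite station. It leaves open whether congestion fades in the limit, oscillates, or survives in large clusters. Our main result, Theorem 4.1, is that congestion always survives, and that for distinct arrival times it survives only in pairs. Under (1.1) and (1.2) the final pattern is reached exactly after finitely many stations, no matter how crowded the first station is.

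The closest work that we know of on repeated sharing is [9], where identical jobs return periodically to a common resource. It shows that two jobs keep their offset, and it computes the gap map on the piece where all jobs overlap. Our results follow a trajectory through all the pieces.

Asymptotic pairing has a precedent in integrable systems. Moser [12] found it by spectral methods in the finite Kac–van Moerbeke lattice. There is also a direct link to that field. We show that under (1.2), as long as at most two users are present at a time, the tandem obeys the ultradiscrete Lotka–Volterra equation, which governs the box-ball system [7, 15]. The conserved quantities that we use in this case are a real-valued form of the known box-ball invariants [10, 16].

The limiting pattern itself needs no integrability. It holds for every rate function and follows from an approximate monotonicity of the gaps. The delicate step is to stop pairs of equal limiting speed from meeting infinitely often. This resembles the inelastic collapse of particles on a line [3, 11], and for a sufficiently steep slowdown it does occur. For linear slowdown we exclude it by an energy estimate.

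The paper is organised as follows. Section 2 sets up the model. Section 3 describes how one station changes the gaps between users. Section 4 proves the resolution into pairs and gives two examples that mark its limits. Section 5 measures the surviving congestion and applies the result to scheduling. Section 6 concludes. The appendix contains the proofs of two lemmas.

**Notation:** We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$, and use $\wedge$ and $\vee$ for minimum and maximum. Vectors are in bold, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean norm. Subscripts refer to users and superscripts to stations.

## 2 Model

There are $N\ge2$ users. Throughout, the rate function satisfies

$$
1=v(1)>v(2)\ge v(3)\ge\dots\ge v(N)>0 .
$$

We put $v(0)=1$ and

$$
\delta=\frac1{v(2)}-1,\qquad B=\frac1{v(N)}-1 .
$$

Thus $\delta=1$ under (1.2). Under (1.1) we have $\delta=\alpha/(1-\alpha)$, so $\delta<1/(N-2)$ when $N\ge3$.

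A *schedule* is a point of $\mathcal R=\{\mathbf a\in\mathbb R^N:a_1\le\dots\le a_N\}$. It is *strict* if its coordinates are distinct. The departure times $\mathbf d=\Phi(\mathbf a)$ from one station are defined by

$$
\int_{a_i}^{d_i}v(q(t))\,dt=1,\qquad q(t)=\#\{j:a_j\le t<d_j\}. \tag{2.1}
$$

Let $J\mathbf a=(-a_N,\dots,-a_1)$ denote time reversal. The following elementary facts are essentially those of [14, Sections 2 and 3].

**Lemma 2.1.** *The map $\Phi$ is a well defined bijection of $\mathcal R$, and it takes strict schedules to strict schedules. If $\mathbf d=\Phi(\mathbf a)$, then $\Phi(J\mathbf d)=J\mathbf a$. The preimage under $\Phi$ of a Lebesgue null set is null.*

The stations are numbered $m=0,1,2,\dots$, and the arrival times at station $m$ are

$$
\mathbf a^m=\Phi^m(\mathbf a^0).
$$

At a given station, user $i$ has sojourn time $s_i=d_i-a_i$. For $1\le i\le N-1$ we define the *gap*, the *deficit* and the *overlap*:

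$$
g_i=a_{i+1}-a_i,\qquad u_i=1-g_i,\qquad w_i=\int_{a_{i+1}}^{a_{i+1}\vee d_i}v(q(t))\,dt .
$$

The overlap $w_i\in[0,1]$ is the service that each of users $i$ and $i+1$ receives while both are present. We set $w_0=w_N=0$. The gaps and deficits of $\mathbf d$ are denoted $g_i'$ and $u_i'$. The time-reversed station, with input $J\mathbf d$, has the same overlaps in the opposite order.

If $w_i^m=0$, then users $1,\dots,i$ have left station $m$ by the time any other user reaches it. If this holds for all $m\ge m_0$, the two sets of users evolve as separate systems from station $m_0$ on.

**Example 2.1.** In our units, the three-user example of [14] has $\alpha=1/3$ and $\mathbf a^0=(0,\frac12,\frac32)$. Continuing it along the line gives the following values.

| $m$ | $g_1^m$ | $g_2^m$ | $w_1^m$ | $w_2^m$ |
|---|---|---|---|---|
| 0 | 1/2 | 1 | 1/2 | 1/4 |
| 1 | 5/8 | 3/4 | 3/8 | 7/16 |
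| 2 | 27/32 | 9/16 | 5/32 | 33/64 |
| 3 | 141/128 | 31/64 | 0 | 33/64 |

From station 3 on, user 1 travels alone. Users 2 and 3 started a full free flow sojourn time apart, yet they keep the gap $31/64$ forever.

## 3 Gap Dynamics

We begin with three estimates that hold on every piece of $\Phi$.

**Proposition 3.1.** *For every schedule and $1\le i\le N$,*

$$
\delta\,(w_{i-1}\vee w_i)\le s_i-1\le B(w_{i-1}+w_i). \tag{3.1}
$$

*For $1\le i\le N-1$,*

$$
u_i^+\le w_i\le (u_i+Bw_{i-1})^+, \tag{3.2}
$$

$$
g_i'-g_i=s_{i+1}-s_i\ge\delta\,\big(w_{i+1}\wedge(1-w_i)\big)-Bw_{i-1}. \tag{3.3}
$$

**Proof.** Let $\varepsilon_i(x)$ be the value of $1/v(q)-1$ at the moment when user $i$ has received service $x\in(0,1)$. Then $s_i=1+\int_0^1\varepsilon_i$.

Users leave in their order of arrival. So, apart from endpoints, an earlier user is present exactly when $x<w_{i-1}$, and a later user is present exactly when $x>1-w_i$. On the union of these two intervals $\delta\le\varepsilon_i\le B$, and elsewhere $\varepsilon_i=0$. This gives (3.1), and also

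$$
0\le\int_0^{1-w_i}\varepsilon_i\le Bw_{i-1}.
$$

If $w_i>0$, then $g_i=1-w_i+\int_0^{1-w_i}\varepsilon_i$. If $w_i=0$, then $g_i\ge s_i\ge1$. In both cases (3.2) follows.

The time that users $i$ and $i+1$ spend together cancels from $s_{i+1}-s_i$, so

$$
s_{i+1}-s_i=\int_{w_i}^1\varepsilon_{i+1}-\int_0^{1-w_i}\varepsilon_i .
$$

The first integrand is at least $\delta$ on an interval of length $w_{i+1}\wedge(1-w_i)$. This gives (3.3). ∎

### 3.1 Light Stations

Call a station *light* if $q(t)\le2$ for all $t$. Equivalently, $w_{i-1}+w_i\le1$ for all $i$. Given the deficits $\mathbf u$, define

$$
z_0=z_N=0,\qquad z_i=u_i+\delta z_{i-1}^+,\quad 1\le i\le N-1. \tag{3.4}
$$

**Proposition 3.2.** *A station is light if and only if $z_{i-1}^++z_i^+\le1$ for $1\le i\le N$. In that case*

$$
w_i=z_i^+,\qquad s_i=1+\delta(w_{i-1}+w_i),\qquad u_i'=z_i-\delta z_{i+1}^+ . \tag{3.5}
$$

**Proof.** At a light station $\varepsilon_i$ takes only the values $0$ and $\delta$, which gives the formula for $s_i$. If $w_i>0$, then $g_i=1-w_i+\delta w_{i-1}$. Otherwise $g_i\ge s_i=1+\delta w_{i-1}$. Hence $w_i=(u_i+\delta w_{i-1})^+$, and $w_i=z_i^+$ by induction. The stated inequalities follow, and $u_i'=u_i+s_i-s_{i+1}$ gives the last formula.

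Conversely, assume the inequalities. Put $\hat d_i=a_i+1+\delta(z_{i-1}^++z_i^+)$. For $i<N$ we have $\hat d_i-a_{i+1}=z_i+\delta z_i^+$, whose positive part is $(1+\delta)z_i^+$. With $\hat d_0=-\infty$ and $a_{N+1}=\infty$, it follows that

$$
(\hat d_i\wedge a_{i+1})-(a_i\vee\hat d_{i-1})=1-z_{i-1}^+-z_i^+\ge0 .
$$

So $\hat{\mathbf d}$ is ordered and $\hat d_{i-1}\le a_{i+1}$. With these departure times, user $i$ is alone for time $1-z_{i-1}^+-z_i^+$ and has exactly one companion for time $(1+\delta)(z_{i-1}^++z_i^+)$. Thus $\hat{\mathbf d}$ solves (2.1), and the station is light. ∎

Formulas (3.4) and (3.5) define a map $\Psi:\mathbf u\mapsto\mathbf z\mapsto\mathbf u'$ on all of $\mathbb R^{N-1}$. Each of the two steps is a composition of maps that add a function of one coordinate to another coordinate. Hence $\Psi$ is a volume preserving homeomorphism. Along its orbits,

$$
z_i^{m+1}-z_i^m=\delta\Big((z_{i-1}^{m+1})^+-(z_{i+1}^m)^+\Big),\qquad 1\le i\le N-1. \tag{3.6}
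$$

### 3.2 Invariants for Classical Processor Sharing

For $\delta=1$, the substitution $U_i^t=z_i^{t-i}$ turns (3.6) into

$$
U_i^{t+1}-U_i^t=(U_{i-1}^t)^+-(U_{i+1}^{t+1})^+ .
$$

This is the ultradiscrete Lotka–Volterra equation [15]. We need its invariants for real data and with our boundary conditions, so we derive them directly. The argument reads Lindley's recursion in both directions, a device also used in [4].

Let $I_k(\mathbf u)$ be the maximum of $\sum_{i\in A}u_i$ over all unions $A$ of at most $k$ intervals in $\{1,\dots,N-1\}$, including the empty union. In particular, $I_1$ is the longest wait that the schedule would cause at a first-come first-served server.

**Proposition 3.3.** *Let $\delta=1$. At a light station, for every $k\ge1$,*

$$
I_k(\mathbf u)=I_k(\mathbf u')=\max\Big\{\sum_{l=1}^kw_{j_l}-\sum_{l=1}^{k-1}w_{i_l}\Big\}, \tag{3.7}
$$

*where the maximum is over $0\le j_1\le i_1\le j_2\le\dots\le i_{k-1}\le j_k\le N$. In particular, $I_1(\mathbf u)=I_1(\mathbf u')=\max_iw_i$.*

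**Proof.** Let $0\le i\le j\le N-1$. The recursion $w_l=(u_l+w_{l-1})^+$ gives $w_j-w_i\ge u_{i+1}+\dots+u_j$. Now let $h$ be the last index in $[i,j]$ at which the overlap vanishes, or $h=i$ if there is none. Then

$$
w_j-w_i\le w_j-w_h=u_{h+1}+\dots+u_j .
$$

Therefore $I_k(\mathbf u)$ is the maximum of $\sum_{l=1}^k(w_{j_l}-w_{i_{l-1}})$ over $0\le i_0\le j_1\le i_1\le\dots\le j_k\le N-1$.

Since $w_0=0$, the choice $i_0=0$ is optimal. Allowing the index $N$ adds only non-positive terms. So $I_k(\mathbf u)$ equals the right side of (3.7). That expression does not change when the overlaps are reversed. Applying the same identity to the time-reversed station shows that it also equals $I_k(\mathbf u')$. ∎

## 4 Resolution into Pairs

We can now state the main result.

**Theorem 4.1.** *Let $\mathbf a^0$ be a strict schedule.*

*(i) There are integers $f,K\ge0$ with $f+2K=N$, and numbers $0<\omega_1\le\dots\le\omega_K<1$, such that*

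$$
w^m_{f+2k-1}\to\omega_k\quad(1\le k\le K),\qquad \sum_mw_i^m<\infty\quad\text{for every other } i .
$$

*Moreover, $K=0$ if and only if all initial gaps are at least $1$.*

*(ii) Under linear slowdown (1.1), and under classical processor sharing (1.2), all overlaps equal their limits from some station on.*

*(iii) For every rate function, the conclusion of (ii) holds for Lebesgue almost every $\mathbf a^0$.*

When the conclusion of (ii) holds, we say that the schedule *resolves*. From some station on, each of the first $f$ users then travels alone. The $k$th pair behind them has gap $1-\omega_k$ and sojourn time $1+\delta\omega_k$, and it never meets another user.

### 4.1 The Limiting Pattern

By (3.3), the first gap never decreases, and any other gap can decrease only through the overlap in front of it. This allows an induction from the front of the schedule to the back.

**Lemma 4.2.** *For a strict schedule, the limits $\sigma_i=\lim_ms_i^m$ exist. The users split into consecutive blocks of size one or two, and the overlap between any two neighbouring blocks is summable over $m$. A block $\{j\}$ has $\sigma_j=1$. For a block $\{j,j+1\}$ there is $\omega\in[0,1)$ such that $w_j^m\to\omega$ and $\sigma_j=\sigma_{j+1}=1+\delta\omega$.*

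**Proof.** Suppose that users $1,\dots,j-1$ have been split in this way and that $\sum_mw_{j-1}^m<\infty$. This is trivially so for $j=1$. If $j=N$, then (3.1) shows that $\{N\}$ is a valid last block. Assume $j<N$.

By (3.3), the sequence $g_j^m+B\sum_{l<m}w_{j-1}^l$ is non-decreasing. Hence $g_j^m$ has a limit $L\in[0,\infty]$, and (3.2) gives $w_j^m\to(1-L)^+$.

We claim that $L>0$. For $j=1$ the gap is positive and non-decreasing, so this is clear. Let $j>1$ and suppose $L=0$. By (3.1),

$$
\liminf_m s_j^m\ge1+\delta>\sigma_{j-1},
$$

so $g_{j-1}^m\to\infty$. By (3.2), $w_{j-1}^m=0$ for all large $m$. From then on $g_j^m$ is non-decreasing, and it is positive by Lemma 2.1. This contradicts $L=0$.

If $L>1$, then (3.2) gives $w_j^m=0$ for large $m$. By (3.1), $\{j\}$ is a valid next block.

If $L\le1$, then summing (3.3) over $m$ gives

$$
\sum_m w_{j+1}^m\wedge(1-w_j^m)<\infty .
$$

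Since $1-w_j^m\to L>0$, it follows that $\sum_mw_{j+1}^m<\infty$. For large $m$, both $w_{j-1}^m+w_j^m$ and $w_j^m+w_{j+1}^m$ are below $1$. Nobody else is then present while $j$ and $j+1$ are together, and so

$$
0\le s_j^m-1-\delta w_j^m\le Bw_{j-1}^m,\qquad 0\le s_{j+1}^m-1-\delta w_j^m\le Bw_{j+1}^m .
$$

Thus $\{j,j+1\}$ is a valid next block, with $\omega=1-L$. ∎

An induction in the opposite direction shows that congestion cannot fade away.

**Lemma 4.3.** *If $w_i^m\to0$ for every $i$, then $w_i^m=0$ for every $i$ and $m$.*

**Proof.** All late stations are light. Suppose that $w_{i+1}^m=0$ for large $m$, which is true for $i=N-1$. By (3.6), $w_i^m=(z_i^m)^+$ is eventually non-decreasing. It tends to zero, so it is eventually zero. By downward induction on $i$, all overlaps eventually vanish.

A schedule has no overlaps exactly when all its gaps are at least $1$, and $\Phi$ acts on such a schedule by adding $\mathbf 1$. If $\mathbf a^m$ is of this kind, then $\Phi(\mathbf a^m-\mathbf 1)=\mathbf a^m$. Injectivity gives $\mathbf a^{m-1}=\mathbf a^m-\mathbf 1$. Repeating this step leads back to station $0$. ∎

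**Proof of Theorem 4.1(i).** The gaps stay non-negative, so $\sigma_1\le\dots\le\sigma_N$. If $\sigma_i<\sigma_{i+1}$, then $g_i^m\to\infty$, and $w_i^m=0$ for large $m$ by (3.2).

Call a maximal set of users with the same $\sigma_i$ a *convoy*. Each convoy is a union of blocks, and from some station on it evolves as a separate system. In a convoy with $\sigma_i=1$ all overlaps tend to zero by (3.1), so they eventually vanish by Lemma 4.3. Let $f$ be the size of this convoy, with $f=0$ if there is none. Every other convoy consists of blocks of size two with a common $\omega\in(0,1)$. This gives the stated pattern. The assertion about $K=0$ follows from Lemma 4.3 applied to the whole system. ∎

### 4.2 Pairs of Equal Speed

It remains to study a convoy of $n$ pairs with common limiting overlap $\omega\in(0,1)$. Relabel its users $1,\dots,2n$. At all late stations the convoy is a separate system, the station is light, and $z_{2k-1}^m>0$. For large $t$ define

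$$
x_k(t)=z_{2k-1}^{\,t-k}-\omega\quad(1\le k\le n),\qquad y_k(t)=z_{2k}^{\,t-k}\quad(1\le k<n), \tag{4.1}
$$

and put $y_0=y_n=0$. Let $r_k=x_k-x_{k+1}$ for $1\le k<n$. Equation (3.6) becomes

$$
\begin{aligned}
x_k(t+1)-x_k(t)&=\delta\big(y_{k-1}(t)^+-y_k(t)^+\big), &&1\le k\le n,\\
y_k(t)-y_k(t-1)&=\delta\, r_k(t), &&1\le k<n .
\end{aligned} \tag{4.2}
$$

We know that $x_k(t)\to0$ and $y_k(t)^+\to0$. Summing the first equation gives

$$
S_k(t):=\sum_{l=1}^kx_l(t)=\delta\sum_{\tau\ge t}y_k(\tau)^+\ge0,\qquad S_0(t)=S_n(t)=0. \tag{4.3}
$$

Consequently the convoy resolves if and only if $\mathbf x(t)=\mathbf 0$ for all large $t$.

One may read (4.2) as the motion of $n$ particles with velocities $x_k$, which repel each other when the compression $y_k$ is positive. Because time is discrete, a collision can lose energy. The next lemma shows that for small $\delta$ the collisions cannot use up all of it.

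**Lemma 4.4.** *If $\delta^4(n^3-n)<24$, then $\mathbf x(t)=\mathbf 0$ for all large $t$.*

**Proof.** We work on a half-line of times on which (4.2) holds. Define

$$
E(t)=\|\mathbf x(t)\|^2+\sum_{k=1}^{n-1}y_k(t-1)^+\,y_k(t)^+ .
$$

By (4.2) and summation by parts,

$$
\begin{aligned}
\|\mathbf x(t+1)\|^2-\|\mathbf x(t)\|^2&=-\delta\sum_ky_k(t)^+\big(r_k(t+1)+r_k(t)\big)\\
&=-\sum_ky_k(t)^+\big(y_k(t+1)-y_k(t-1)\big).
\end{aligned}
$$

Therefore

$$
E(t+1)-E(t)=\sum_ky_k(t)^+\big(y_k(t+1)^--y_k(t-1)^-\big). \tag{4.4}
$$

Call $(k,t)$ an *impact* if $y_k(t-1)<0<y_k(t)$. The loss term $y_k(t)^+y_k(t-1)^-$ vanishes except at impacts. At an impact its two factors add up to $\delta r_k(t)$, so it is at most $\delta^2r_k(t)^2/4$.

Suppose that $E$ is not identically zero. Since $E\ge0$ and $E(t)\to0$, it attains a maximum $E_*>0$ at some time $t_*$. In particular $r_k(t)\le\sqrt{2E_*}$ for all $k$ and $t$. Summing (4.4) over $t\ge t_*$ gives

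$$
E_*\le\frac{\delta^2}4\sqrt{2E_*}\sum_{\substack{\text{impacts }(k,t)\\ t\ge t_*}}r_k(t). \tag{4.5}
$$

To bound this sum, note from (4.2) that

$$
r_k(t+1)-r_k(t)\ge-2\delta\, y_k(t)^+ .
$$

Given an impact $(k,t)$, let $t'>t$ be the first time with $y_k(t')\le0$. Then $r_k(t')<0$. If there is no such time, put $t'=\infty$ and recall that $r_k\to0$. In both cases

$$
r_k(t)\le2\delta\sum_{t\le\tau<t'}y_k(\tau)^+ .
$$

For fixed $k$, the intervals $[t,t')$ of different impacts are disjoint. By (4.3) and the Cauchy–Schwarz inequality, the sum in (4.5) is at most

$$
2\sum_{k=1}^{n-1}S_k(t_*)=2\sum_{l=1}^n\Big(\frac{n+1}2-l\Big)x_l(t_*)\le2\sqrt{\frac{n^3-n}{12}\,E_*}\,.
$$

The equality uses $S_n=0$. Substituting in (4.5) gives $E_*\le\delta^2\sqrt{(n^3-n)/24}\;E_*<E_*$, a contradiction. ∎

**Proof of Theorem 4.1(ii).** A convoy with $n=1$ resolves for every rate function, since $x_1=S_1=0$.

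Under linear slowdown, a convoy with $n\ge2$ has $\delta<1/(N-2)\le1/(2n-2)\le1/n$. So Lemma 4.4 applies.

Under classical processor sharing, Proposition 3.3 shows that the largest overlap in the convoy is the same at all late stations. It must equal its limit $\omega$. Hence $x_k(t)\le0$ for all $k$ and all large $t$. Since $S_n(t)=0$, this forces $\mathbf x(t)=\mathbf 0$. ∎

**Proof of Theorem 4.1(iii).** It suffices to show that the schedules producing a convoy with $n\ge2$ pairs form a null set.

We first show that the deficits within such a convoy stay bounded. We have $r_k=2S_k-S_{k-1}-S_{k+1}$, and the sequence $k(n-k)$ has second difference $-2$. Summation by parts gives

$$
\sum_{k=1}^{n-1}k(n-k)\big(y_k(t)-y_k(t-1)\big)=2\delta\sum_{k=1}^{n-1}S_k(t)\ge0 .
$$

So $\sum_kk(n-k)y_k(t)$ is non-decreasing. Each $y_k$ is bounded above, and therefore each is also bounded below. By (4.1) and (3.4), the deficits are bounded. Furthermore, both $u_1^m$ and $u_3^m$ tend to $\omega$.

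Thus, at some station, the deficits of the convoy lie in the Borel set

$$
Z_n=\big\{\mathbf u\in\mathbb R^{2n-1}:\ (\Psi^m\mathbf u)_{m\ge0}\text{ is bounded and }(\Psi^m\mathbf u)_1-(\Psi^m\mathbf u)_3\to0\big\}.
$$

The points whose forward orbit stays in a given ball form a set of finite volume, which $\Psi$ maps into itself. Since $\Psi$ preserves volume, almost all of these points are recurrent, by Poincaré's recurrence theorem. A recurrent point of $Z_n$ lies in the hyperplane $u_1=u_3$. Hence $Z_n$ is null.

By Fubini's theorem, the schedules in which some $2n$ consecutive users have deficits in $Z_n$ form a null set. By Lemma 2.1, so does the union of its preimages under all the maps $\Phi^m$. ∎

### 4.3 Two Counterexamples

The first example shows that "almost every" cannot be replaced by "every" in part (iii).

**Example 4.1.** Take $N=6$ and $v(2)=1/5$, so that $\delta=4$. Let $n=3$ and $\lambda=3-2\sqrt2$, so that $\lambda+1/\lambda=6$. Set

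$$
(y_1(t),y_2(t))=\begin{cases}\lambda^t\,(1,-5), & t\text{ even},\\ \lambda^t\,(-5,1), & t\text{ odd}.\end{cases}
$$

For $k=1,2$ these sequences satisfy

$$
y_k(t+1)-2y_k(t)+y_k(t-1)=\delta^2\big(y_{k-1}(t)^+-2y_k(t)^++y_{k+1}(t)^+\big).
$$

Indeed, both sides equal $-32\lambda^t$ at the positive coordinate and $16\lambda^t$ at the negative one.

Define $\mathbf x$ by (4.3). Then the first equation of (4.2) holds. By the identity above, $y_k(t)-y_k(t-1)-\delta r_k(t)$ is constant in $t$. It tends to zero, so the second equation holds too.

Now take $\omega=1/2$ and define $\mathbf z^m$ by (4.1). For large $m$ these vectors solve (3.6) and satisfy $z_{i-1}^++z_i^+<1$. The gaps $g_i=1-z_i+\delta z_{i-1}^+$ are positive. By Proposition 3.2, they form the trajectory of a strict schedule. The middle pair meets the front pair and the rear pair infinitely often.

The second example shows that distinct arrival times are needed, even for part (i).

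**Example 4.2.** Take $N=5$ with $a_1=a_2$ and $a_4=a_5$, and write $p_q=1/v(q)$. Let $w_2,w_3>0$ with $w_2+w_3<1$. Consider five successive periods with $2,3,1,3,2$ users present, in which each user present receives service $1-w_2$, $w_2$, $1-w_2-w_3$, $w_3$, $1-w_3$, respectively. This solves (2.1), with

$$
\begin{aligned}
g_2&=p_2(1-w_2), & g_3&=1+(p_3-1)w_2-w_3,\\
g_2'&=1-w_2+(p_3-1)w_3, & g_3'&=p_2(1-w_3).
\end{aligned}
$$

The resulting affine map $(g_2,g_3)\mapsto(g_2',g_3')$ has determinant $1$ and trace $\big(1+p_2^2-(p_3-1)^2\big)/p_2$.

Under both (1.1) and (1.2) we have $p_2<p_3<p_2+2$, so the trace lies in $(-2,2)$. The map is therefore conjugate to a non-trivial rotation. Its fixed point has $w_2=w_3=(p_2-1)/(p_2+p_3-2)<1/2$, which is inside the admissible triangle. For nearby initial gaps the five users stay linked forever, and their overlaps do not converge.

## 5 Persistence of Congestion

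Theorem 4.1 says that some congestion survives. We now ask how much. For classical processor sharing and a moderately crowded start there is an exact formula.

**Proposition 5.1.** *Assume (1.2) and $I_1(\mathbf u^0)\le1/2$. Then every station is light. For each $k\ge1$, the sum of the $k\wedge K$ largest final overlaps is $I_k(\mathbf u^0)$. In particular, at every late station the total delay is*

$$
\sum_i(s_i^m-1)=2\sum_i(1-g_i^0)^+ .
$$

**Proof.** For $\delta=1$, recursion (3.4) gives $z_i^+\le I_1(\mathbf u)$. By Propositions 3.2 and 3.3 and induction, every station is light and every $I_k$ is conserved.

All initial gaps are at least $1/2$, so the schedule is strict and resolves. At a late station the non-zero overlaps are separated by zeros, so the maximum in (3.7) is the sum of the $k\wedge K$ largest of them. Taking $k=N$ gives $\sum_l\omega_l=\sum_i(u_i^0)^+$. By (3.5), the total delay is $2\sum_l\omega_l$. ∎

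### 5.1 Approximate Conservation under Linear Slowdown

We measure the crowding of a schedule by

$$
H(\mathbf a)=\|\mathbf u^+\|=\Big(\sum_{i=1}^{N-1}\big((1-g_i)^+\big)^2\Big)^{1/2}.
$$

It vanishes exactly when there are no overlaps. Once a schedule has resolved, it equals $\|\boldsymbol\omega\|$.

**Theorem 5.2.** *Assume (1.1) and $N\ge4$, and let $\mathbf a^0\in\mathcal R$. If $H\le1/8$ at some station, then every station is light and*

$$
(1-\delta)^2H(\mathbf a^l)\le H(\mathbf a^m)\le(1-\delta)^{-2}H(\mathbf a^l)\qquad\text{for all } l,m. \tag{5.1}
$$

*Without any assumption on $H$,*

$$
H(\mathbf a^m)\ge\tfrac14H(\mathbf a^l)\wedge\tfrac18\qquad\text{for all } l,m. \tag{5.2}
$$

Since $\delta<1/(N-2)$, the factors in (5.1) are $1+O(1/N)$, uniformly in the distance between the two stations. This uniformity comes from the next lemma. Its proof shows that squared overlap flows only towards the back of the schedule, and that at most a fraction $\delta^2/2$ of the flow is added as it passes each user.

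**Lemma 5.3.** *Let $N\ge4$ and $\delta\le1/(N-2)$. Every solution of (3.6) satisfies $(1-\delta)\|(\mathbf z^M)^+\|\le\|(\mathbf z^0)^+\|$ for all $M\ge0$.*

**Proof of Theorem 5.2.** By (3.4), $u_i^+\le z_i^+\le u_i^++\delta z_{i-1}^+$. Hence

$$
(1-\delta)\|\mathbf z^+\|\le\|\mathbf u^+\|\le\|\mathbf z^+\| .
$$

Together with Lemma 5.3, this shows that along any orbit of $\Psi$,

$$
\|(\mathbf u^m)^+\|\le\|(\mathbf z^m)^+\|\le(1-\delta)^{-2}\|(\mathbf u^l)^+\|,\qquad m\ge l. \tag{5.3}
$$

Note that $(1-\delta)^{-2}\le4$.

Extend the trajectory to all $m\in\mathbb Z$ using $\Phi^{-1}$, and suppose that $H(\mathbf a^{m_0})\le1/8$. By (5.3), the $\Psi$-orbit of $\mathbf u^{m_0}$ has all $z_i^+\le1/2$. By Proposition 3.2 and induction, it is the true trajectory of the deficits, and all stations $m\ge m_0$ are light.

The sequence $(J\mathbf a^{-m})_{m\in\mathbb Z}$ is also a trajectory, and $H\circ J=H$. The same argument shows that all stations $m<m_0$ are light. Thus (5.3) applies between any two stations, in either direction, which gives (5.1).

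Finally, either $H(\mathbf a^m)>1/8$, or (5.1) holds and $H(\mathbf a^m)\ge H(\mathbf a^l)/4$. This proves (5.2). ∎

### 5.2 Scheduling for a Long Line

Consider the scheduling problem of [14] on a line of $M$ stations. Given due dates $d_1^*\le\dots\le d_N^*$ and a weight $\gamma>0$, we minimise

$$
c(\mathbf a^0)=\sum_{i=1}^N\Big((a_i^M-d_i^*)^2+\gamma\,(a_i^M-a_i^0)\Big),\qquad\mathbf a^0\in\mathcal R .
$$

Let $\mathbf d^\infty$ minimise $\|\mathbf d-\mathbf d^*\|^2$ subject to all gaps of $\mathbf d$ being at least $1$. This quadratic program is proposed in [14] as an approximation for large $\gamma$.

On a long line a planner might hope to do better, by keeping users apart for most of the way and letting them close up near the end. Inequality (5.2) rules this out. The quadratic program therefore becomes exact for every $\gamma>0$ once the line is long enough.

**Corollary 5.4.** *Assume (1.1), $N\ge4$ and $\gamma\delta M\ge2N^3$. Then the unique optimal schedule is $\mathbf a^0=\mathbf d^\infty-M\mathbf 1$.*

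**Proof.** Let $\mu_i\ge0$ be the Lagrange multiplier of the constraint $1-(d_{i+1}-d_i)\le0$, and put $\mu_0=\mu_N=0$. Stationarity reads $\mu_i-\mu_{i-1}=2(d_i^*-d_i^\infty)$. Where $\mu_i>0$ the constraint is active, so

$$
\mu_{i+1}-2\mu_i+\mu_{i-1}=2(d_{i+1}^*-d_i^*)-2\ge-2 .
$$

The sequence $\mu_i-i(N-i)$ vanishes at both ends and is convex wherever it is positive. Hence $\mu_i\le i(N-i)\le N^2/4$.

Let $\mathbf d=\mathbf a^M$. Expanding the Lagrangian around its minimiser $\mathbf d^\infty$ and using the Cauchy–Schwarz inequality gives

$$
\|\mathbf d-\mathbf d^*\|^2\ge\|\mathbf d^\infty-\mathbf d^*\|^2+\|\mathbf d-\mathbf d^\infty\|^2-\tfrac14N^{5/2}H(\mathbf d).
$$

By (3.1) and (3.2), the total delay at station $m$ is at least $\delta H(\mathbf a^m)$. Since $H(\mathbf d)\le\sqrt N$, inequality (5.2) gives $H(\mathbf a^m)\ge H(\mathbf d)/(8\sqrt N)$. Therefore

$$
c(\mathbf a^0)\ge\|\mathbf d^\infty-\mathbf d^*\|^2+\gamma NM+\|\mathbf d-\mathbf d^\infty\|^2+\frac{\gamma\delta M-2N^3}{8\sqrt N}\,H(\mathbf d).
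$$

The first two terms are the cost of $\mathbf d^\infty-M\mathbf 1$. The last term is non-negative. The third is positive for every other schedule, because $\Phi$ is injective. ∎

## 6 Conclusion and Outlook

We have described the long-run effect of a line of processor sharing stations on a schedule with distinct arrival times. The crowd separates into lone users and pairs, and it never disperses completely. Under linear slowdown and under classical processor sharing, the separation is finished after finitely many stations.

Several questions remain. We have no formula for the number of pairs when the first station is heavily crowded, or under linear slowdown. We also give no bound on the number of stations needed. Such a bound must depend on the schedule, since three almost simultaneous users stay together for arbitrarily many stations.

Whether all strict schedules resolve depends on $N$ and $\delta$, and the exact condition is open. Section 4.2 shows that a convoy of $n$ pairs resolves when $\delta^4(n^3-n)<24$ and when $\delta=1$, while Example 4.1 fails to resolve at $n=3$, $\delta=4$. Finally, Example 4.2 shows that simultaneous arrivals can produce larger groups that stay together. Classifying these groups would extend Theorem 4.1 to batch schedules.

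## A Proofs

**Proof of Lemma 2.1.** Between consecutive arrivals and departures the rate is constant and positive. So (2.1) determines the departure times uniquely, one event at a time. Subtracting the equations of users $i$ and $i+1$ gives

$$
\int_{a_i}^{a_{i+1}}v(q(t))\,dt=\int_{d_i}^{d_{i+1}}v(q(t))\,dt .
$$

Hence order and strictness are preserved.

Equations (2.1) are invariant under $t\mapsto-t$ with arrivals and departures exchanged. Thus $\Phi J\Phi=J$, and $\Phi$ is a bijection with inverse $J\Phi J$.

For a fixed order of the $2N$ events, the construction expresses $\mathbf d$ as an affine function of $\mathbf a$. So $\Phi$, and therefore $\Phi^{-1}$, agrees at each point with one of finitely many affine maps. Each of these maps takes null sets to null sets. ∎

**Proof of Lemma 5.3.** Write $w_i^m=(z_i^m)^+$ and $r_i^m=w_{i-1}^{m+1}-w_{i+1}^m$, so that $z_i^{m+1}-z_i^m=\delta r_i^m$. Multiplying this equation by $w_i^m+w_i^{m+1}$ gives

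$$
(w_i^{m+1})^2-(w_i^m)^2\le\delta\,(w_i^m+w_i^{m+1})\,r_i^m+w_i^m\,(z_i^{m+1})^- .
$$

Define

$$
e_i^m=(w_i^m)^2-\delta w_i^mw_{i+1}^m,\qquad F_i=\delta\sum_{m=1}^Mw_{i-1}^m\,(w_i^{m-1}+w_i^m),\qquad G_i=\sum_{m=0}^{M-1}w_i^m\,(z_i^{m+1})^- .
$$

Note that $F_1=F_N=0$. Summing the inequality over $0\le m<M$ yields

$$
e_i^M-e_i^0\le F_i-F_{i+1}+G_i,\qquad 1\le i\le N-1. \tag{A.1}
$$

We next bound $G_i$. Fix $i$ and put $\rho_m=(r_i^m)^-$, so that $\rho_m\le w_{i+1}^m$. Call $m$ an *exit* if $z_i^m>0>z_i^{m+1}$. Only exits contribute to $G_i$, and each contributes at most $\delta^2\rho_m^2/4$.

For $m\ge1$, equation (3.6) at the indices $i-1$ and $i+1$ gives

$$
w_{i-1}^{m+1}-w_{i-1}^m\ge-\delta w_i^m,\qquad w_{i+1}^m-w_{i+1}^{m-1}\le\delta w_i^m .
$$

These inequalities are trivial when the index is $0$ or $N$. They imply $\rho_m-\rho_{m-1}\le2\delta w_i^m$, and hence

$$
\rho_m^2-\rho_{m-1}^2\le2\delta\, w_i^m\,(w_{i+1}^{m-1}+w_{i+1}^m).
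$$

The right sides are non-negative, and their sum over $1\le m<M$ is at most $2F_{i+1}$. Between two exits $z_i$ must increase at some step, and $\rho$ vanishes at that step. So the sum of $\rho_m^2$ over all exits $m<M$ is at most $\rho_0^2+2F_{i+1}$. Therefore

$$
G_i\le\frac{\delta^2}4(w_{i+1}^0)^2+\frac{\delta^2}2F_{i+1}.
$$

Put $\theta=1-\delta^2/2$. Then (A.1) gives

$$
e_i^M-e_i^0\le F_i-\theta F_{i+1}+\frac{\delta^2}4(w_{i+1}^0)^2 .
$$

Multiply by $\theta^{i-1}$ and sum over $i$. The terms in $F$ telescope to zero, so

$$
\sum_{i=1}^{N-1}\theta^{i-1}e_i^M\le\Big(1+\frac{\delta^2}4\Big)\|\mathbf w^0\|^2 .
$$

With $b_i=\theta^{(i-1)/2}w_i^M$, the left side equals $\sum_ib_i^2-\delta\theta^{-1/2}\sum_ib_ib_{i+1}$, which is at least $(1-\delta\theta^{-1/2})\sum_ib_i^2$. Since $\delta\le1/2$, we have $\theta^{-1/2}\le1.1$. Since $(N-2)\delta\le1$, Bernoulli's inequality gives $\theta^{N-2}\ge1-\delta/2$. Hence

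$$
(1-1.1\,\delta)\Big(1-\frac\delta2\Big)\|\mathbf w^M\|^2\le\Big(1+\frac{\delta^2}4\Big)\|\mathbf w^0\|^2 .
$$

Finally, for $\delta\le1/2$,

$$
(1-1.1\,\delta)\Big(1-\frac\delta2\Big)=1-1.6\,\delta+0.55\,\delta^2\ge1-2\delta+1.25\,\delta^2\ge(1-\delta)^2\Big(1+\frac{\delta^2}4\Big).
$$

Thus $(1-\delta)^2\|\mathbf w^M\|^2\le\|\mathbf w^0\|^2$. ∎

## References

[1] B. Avi-Itzhak. A sequence of service stations with arbitrary input and regular service times. *Management Science*, 11:565–571, 1965.

[2] N. Bambos and B. Prabhakar. On infinite queueing tandems. *Systems & Control Letters*, 23:305–314, 1994.

[3] D. Benedetto and E. Caglioti. The collapse phenomenon in one-dimensional inelastic point particle systems. *Physica D*, 132:457–475, 1999.

[4] M. Draief, J. Mairesse, and N. O'Connell. Queues, stores, and tableaux. arXiv:0707.4104.

[5] H. D. Friedman. Reduction methods for tandem queuing systems. *Operations Research*, 13:121–131, 1965.

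[6] P. W. Glynn and W. Whitt. Departures from many queues in series. *Annals of Applied Probability*, 1:546–572, 1991.

[7] R. Inoue, A. Kuniba, and T. Takagi. Integrable structure of box-ball systems: crystal, Bethe ansatz, ultradiscretization and tropical geometry. arXiv:1109.5349.

[8] F. P. Kelly. *Reversibility and Stochastic Networks*. Wiley, 1979.

[9] B. Le Roux Tardif. Anonymous sharing is pairwise phase-blind. arXiv:2607.28377, 2026.

[10] L. Levine, H. Lyu, and J. Pike. Double jump phase transition in a soliton cellular automaton. arXiv:1706.05621.

[11] S. McNamara and W. R. Young. Inelastic collapse and clumping in a one-dimensional granular medium. *Physics of Fluids A*, 4:496–504, 1992.

[12] J. Moser. Three integrable Hamiltonian systems connected with isospectral deformations. *Advances in Mathematics*, 16:197–220, 1975.

[13] L. Ravner, M. Haviv, and H. L. Vu. A strategic timing of arrivals to a linear slowdown processor sharing system. *European Journal of Operational Research*, 255:496–504, 2016.

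[14] L. Ravner and Y. Nazarathy. Scheduling for a processor sharing system with linear slowdown. *Mathematical Methods of Operations Research*, 86:71–102, 2017. arXiv:1508.03136.

[15] T. Tokihiro, D. Takahashi, J. Matsukidaira, and J. Satsuma. From soliton equations to integrable cellular automata through a limiting procedure. *Physical Review Letters*, 76:3247–3250, 1996.

[16] M. Torii, D. Takahashi, and J. Satsuma. Combinatorial representation of invariants of a soliton cellular automaton. *Physica D*, 92:209–220, 1996.
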